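# A Short Convergence Proof for Asynchronous Accelerated Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous accelerated SGD (AASGD), due to Meng et al., combines variance reduction, coordinate sampling and Nesterov momentum with delayed gradients. Their main theorem asserts linear convergence on sparse, strongly convex problems. As printed, the theorem is false: its contraction factor contains a stray Lipschitz constant, and no hypothesis relates the delay $\tau$ to the sparseness $\Delta$. We give a short, self-contained proof of the corrected theorem, over the whole original range of step sizes, under the condition $\tau\Delta\le 1/16$. This is weaker than the side condition used inside the original proof, and it is necessary up to its constant. The original hypothesis $\sqrt\Delta<\mu$ is not needed. The proof uses sparsity once, to bound the curvature of the objective, and charges all delay errors to one sum over the steps taken.

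## 1 Introduction

Many learning tasks reduce to the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the $f_i$ are smooth and convex. The AASGD algorithm of [Meng *et al.*, 2016] solves (1) with three refinements of stochastic gradient descent (SGD), while allowing workers to report stale gradients. The main result of that paper, Theorem 4.3, says that each stage reduces the expected error by an explicit factor.

The original argument compares every stale gradient estimate with a fresh one. It splits the resulting cross terms using seminorms that depend on the mini-batch, and it imports three inequalities from [Lee *et al.*, 2015]. We show that these devices can all be removed. Our proof linearizes $F$ only at the stale point, where the estimate is unbiased, and it relies on just two textbook facts.

We do not prove the printed statement verbatim, because it has counterexamples. Our statement differs from it in three ways.

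(1) *The delay.* We replace $\sqrt\Delta<\min\{\mu,1/4\}$ by $\sqrt{\tau\Delta}\le1/4$. Without a bound on $\tau\Delta$, the algorithm can diverge.

(2) *The contraction factor.* We replace the term $m\alpha/(\eta L_{max}K)$ by $m\alpha/(\eta K)$, which is its form in the sequential theorem of Meng et al. When $L_{max}\le1$, our bound implies the printed one.

(3) *The update of $y$.* We use the update analyzed in the original proof. The original pseudocode differs from it outside the sampled block, and the rate fails for that variant.

Section 2 reviews earlier work, and Section 3 describes the algorithm. Section 4 proves the theorem. Section 5 shows that each of the three changes is needed.

## 2 Backgrounds

### 2.1 SGD and its Acceleration Methods

*Variance reduction* [Johnson and Zhang, 2013] corrects each sampled gradient with a full gradient stored at a snapshot. *Coordinate sampling* [Nesterov, 2012] evaluates only one random block of the gradient. *Nesterov's acceleration* [Nesterov, 2004] can be viewed as a linear coupling of two gradient steps of different lengths [Allen-Zhu and Orecchia, 2017]. It was combined with mini-batch variance reduction in [Nitanda, 2014].

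We need two standard facts. Write $B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. For a differentiable convex $f$, the gradient is $\ell$-Lipschitz if and only if $B_f(y,x)\le\frac\ell2\|y-x\|^2$ for all $x,y$. In that case [Nesterov, 2004, Theorem 2.1.5],

$$\|\nabla f(x)-\nabla f(y)\|^2\le2\ell\,B_f(y,x).\tag{2}$$

Next, let $\xi_1,\dots,\xi_n$ be vectors with mean $\bar\xi$, and let $\xi_I$ be their mean over a uniformly random $b$-element set $I$. The variance formula for sampling without replacement is

$$\mathbb E\|\xi_I-\bar\xi\|^2=\frac qn\sum_i\|\xi_i-\bar\xi\|^2\le\frac qn\sum_i\|\xi_i\|^2,\qquad q=\frac{n-b}{b(n-1)}.\tag{3}$$

### 2.2 Existing Convergence Analysis

Sparsity was used to control asynchrony in [Recht *et al.*, 2011; Reddi *et al.*, 2015; Leblond *et al.*, 2018]. Accelerated methods with delays were later analyzed in [Fang *et al.*, 2018; Hannah *et al.*, 2018; Zhou *et al.*, 2021; Gürbüzbalaban *et al.*, 2026]. These works treat other update rules. We know of no analysis of AASGD itself besides the original one.

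Several ideas in our proof come from earlier work. [Stich *et al.*, 2021] obtained the tight threshold $\tau=O(1/\Delta)$ for plain asynchronous SGD. They also used sparsity only once, through the second-moment inequality that appears in our Step 1. Bregman identities at a stale iterate appear in [Agarwal and Duchi, 2012]. Absorbing the variance by co-coercivity appears in the SVRG proof of [Gower *et al.*, 2017, Appendix A.1]. Charging delay errors to recent steps is standard [Feyzmahdavian and Johansson, 2021], and [Hannah *et al.*, 2018] pay for those steps with the damping of the momentum, as we do in Step 4.

## 3 Asynchronous Accelerated SGD

The coordinates are partitioned into blocks $C_1,\dots,C_m$. We write $[v]_C$ for the vector $v$ with its entries outside $C$ set to zero, and $f_I=\frac1b\sum_{i\in I}f_i$. Updates are numbered in the order in which the master applies them. Update $k$ is computed at the stale iterate $\hat x_k=x_{k-\tau_k}$, where $0\le\tau_k\le k-1$.

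**Algorithm 1** (AASGD). Given $\tilde x_0$, for $s=1,2,\dots$:

- Set $\tilde x=\tilde x_{s-1}$ and $x_1=y_0=z_0=\tilde x$. Compute $\nabla F(\tilde x)$.
- For $k=1,\dots,K$, a *worker* samples a mini-batch $I_k$ of size $b$ and a block $C_{j_k}$, and sends
$$u_k=\big[\nabla f_{I_k}(\hat x_k)-\nabla f_{I_k}(\tilde x)+\nabla F(\tilde x)\big]_{C_{j_k}}.$$
The *master* then sets
$$y_k=x_k-\eta u_k,\qquad z_k=z_{k-1}-\alpha u_k,\qquad x_{k+1}=(1-\beta)y_k+\beta z_k.$$
- Set $\tilde x_s=\frac1K\sum_{k=1}^Kx_k$.

This is the update on which inequalities (4) and (6) of [Meng *et al.*, 2016] rest. Line (5) of their pseudocode instead copies $y_{k-1}$ outside the sampled block. The two versions coincide when $m=1$.

## 4 Convergence Analysis

**Assumption 1 (Smoothness):** Each $f_i$ is convex and has an $L_{res}$-Lipschitz gradient. For $v$ supported in a block $C$, we have $\|[\nabla f_i(x+v)-\nabla f_i(x)]_C\|\le L_{max}\|v\|$.

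**Assumption 2 (Convexity):** $F$ is $\mu$-strongly convex, with minimizer $x^*$.

**Assumption 3 (Sparseness):** Each $f_i$ depends only on the coordinates in a set $J_i$, the support of the $i$-th input. We put $\Delta=\max_l\Pr[\,l\in\bigcup_{i\in I}J_i\,]$, where $I$ is a uniformly random mini-batch.

**Assumption 4 (Bounded Delay):** All delays satisfy $\tau_k\le\tau$, for an integer $\tau\ge1$. The pair $(I_k,j_k)$ is uniform and is independent of the history, including $\tau_k$.

These assumptions ask no more than the original analysis does. Its coordinatewise Lipschitz condition gives ours after squaring and summing over a block. It uses the support condition when it restricts norms to the mini-batch, and the independence when it computes the mean of $u_k$.

**Theorem 4.1** *Let Assumptions 1–4 hold with $\tau\Delta\le1/16$. Put*

$$A=\frac{4L_{res}(n-b)}{b(n-1)},\qquad D=2-\sqrt\Delta.$$

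*Suppose that $0<\eta\le\frac1{2L_{max}\tau}$, $0<\alpha<\frac1{AD}$, $\beta=\frac\eta{m\alpha+\eta}$, and*

$$\rho=\frac1{1-\alpha AD}\left(\frac{m\alpha}{\eta K}+\frac m{\mu\alpha K}+\alpha AD\right)<1.$$

*Then*

$$\mathbb EF(\tilde x_s)-F(x^*)\le\rho^s\,[F(\tilde x_0)-F(x^*)].$$

*Proof:* Translate so that $x^*=0$ and $F(x^*)=0$. It suffices to treat one stage, conditionally on its start. Write $B=B_F$ and

$$\delta=F(\tilde x),\qquad h=\alpha AD,\qquad\theta=\frac{m\alpha}\eta=\frac1\beta-1,\qquad\Lambda=\frac m{\mu\alpha}.$$

Note that $D\ge7/4$, and that $\rho<1$ forces $h<1/2$.

We eliminate $y$ by setting $v_k=x_{k+1}-x_k$ and $w_k=z_{k-1}-x_k$. Since $(1-\beta)\eta=m\alpha\beta$, the updates become

$$v_k=\beta w_k-\gamma u_k,\qquad w_{k+1}=(1-\beta)w_k+(\gamma-\alpha)u_k,\qquad w_1=0,\tag{4}$$

where $\gamma=(m+1)\alpha\beta$. Sums without limits run over $k=1,\dots,K$.

*Step 1: Sparsity bounds the curvature.* Define

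$$Q(v)=\sup_{x,\;t\ne0}\,t^{-2}B(x+tv,x).$$

Then $B(y,x)\le Q(y-x)$ and $Q(tv)=t^2Q(v)$. As a supremum of convex functions, $Q$ is convex. Hence $Q(a_1+\dots+a_r)\le r\,(Q(a_1)+\dots+Q(a_r))$.

Choose a coordinate that lies in the largest number of sets $J_i$, say $pn$ of them, and let $\xi_i$ indicate whether $J_i$ contains it. The variable $\xi_I\in[0,1]$ has mean $p$ and is nonzero with probability at most $\Delta$, so $p\le\Delta$. By Cauchy–Schwarz and (3), $p^2\le\Delta\,\mathbb E\xi_I^2\le\Delta(p^2+qp)$. Since $A=4qL_{res}$, this gives

$$pL_{res}\le\frac{A\Delta}{4(1-\Delta)}\le\frac A{60\tau}.$$

We have $B_{f_i}(x+v,x)\le\frac{L_{res}}2\|[v]_{J_i}\|^2$, and averaging over $i$ yields $Q(v)\le\frac{pL_{res}}2\|v\|^2$. If $v$ is supported in one block, the same holds with $L_{max}$. Finally, any $v$ is the sum of its $m$ blocks. With $M=\Delta L_{max}$ and $L=\min\{\frac A{60\tau},mM\}$, we conclude that

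$$Q(v)\le\tfrac L2\|v\|^2\ \text{ for all }v,\qquad Q(u_k)\le\tfrac M2\|u_k\|^2.\tag{5}$$

In particular, $\nabla F$ is $L$-Lipschitz and $\mu\le L$. Put $\lambda=L\alpha/m$. The hypotheses and $m\alpha\beta\le\eta$ give

$$\tau\lambda\le\frac{\alpha A}{60}\le\frac h{100}\le\frac1{200},\qquad\beta\lambda\le\eta M\le\frac1{32\tau^2}.\tag{6}$$

*Step 2: The variance.* Let $g_k=\nabla F(\hat x_k)$, so that $u_k$ has conditional mean $g_k/m$. Put

$$V=m\sum\mathbb E\|u_k\|^2,\qquad N=\sum\mathbb EB(0,\hat x_k).$$

Take $\xi_i=\nabla f_i(\hat x_k)-\nabla f_i(\tilde x)$. Inserting $\nabla f_i(0)$ and applying (2) shows that

$$\|\xi_i\|^2\le4L_{res}\big(B_{f_i}(0,\hat x_k)+B_{f_i}(\tilde x,0)\big).$$

By (3), the conditional mean of $m\|u_k\|^2$ is therefore at most $\|g_k\|^2+A\,B(0,\hat x_k)+A\delta$. Also, (2) gives $\|g_k\|^2\le2L\,B(0,\hat x_k)\le A\,B(0,\hat x_k)$. Thus $V\le2AN+AK\delta$, and

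$$\tfrac74\alpha V\le D\alpha V\le N+hK\delta.\tag{7}$$

*Step 3: Progress in one stage.* Put

$$\Gamma=\sum\mathbb EQ(v_k),\qquad P=-\sum\mathbb E\langle g_k,w_k\rangle.$$

Each difference $x_k-\hat x_k$ is a sum of at most $\tau$ steps $v_j$, and each step occurs in at most $\tau$ such differences. Therefore

$$\sum\mathbb EQ(x_k-\hat x_k)\le\tau^2\Gamma.\tag{8}$$

Expanding $\|z_{k-1}-\alpha u_k\|^2$, telescoping, and using $\|\tilde x\|^2\le2\delta/\mu$, we obtain

$$\sum\mathbb E\langle g_k,z_{k-1}\rangle\le\Lambda\delta+\tfrac12\alpha V.$$

By the definition of $B$,

$$F(x_k)+B(0,\hat x_k)=\langle g_k,x_k\rangle+B(x_k,\hat x_k).$$

Summing this identity, with $x_k=z_{k-1}-w_k$ and (8), gives

$$\sum\mathbb EF(x_k)+N\le\Lambda\delta+\tfrac12\alpha V+P+\tau^2\Gamma.\tag{9}$$

To bound $P$, stretch the step by the factor $\tau$. Convexity gives

$$\begin{aligned}\tau\big(F(x_{k+1})-F(x_k)\big)&\le F(x_k+\tau v_k)-F(x_k)\\&\le\tau\langle g_k,v_k\rangle+B(x_k+\tau v_k,\hat x_k)\\&\le\tau\langle g_k,v_k\rangle+2Q(x_k-\hat x_k)+2\tau^2Q(v_k).\end{aligned}$$

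Since $\mathbb E\langle g_k,u_k\rangle\ge0$, (4) implies $\mathbb E\langle g_k,v_k\rangle\le\beta\,\mathbb E\langle g_k,w_k\rangle$. Divide by $\tau$ and sum, using (8) and $F(x_{K+1})\ge0$. The result is

$$P\le R:=(\delta+4\tau\Gamma)/\beta.\tag{10}$$

With $T=4\tau/\beta+\tau^2$, inequality (9) becomes

$$\sum\mathbb EF(x_k)+N\le(\Lambda+1/\beta)\,\delta+\tfrac12\alpha V+T\Gamma.\tag{11}$$

*Step 4: The steps are short.* We claim that

$$T\Gamma\le2T\lambda\delta+\tfrac54\alpha V.\tag{12}$$

By (4),

$$\Gamma\le U+2\beta^2\sum\mathbb EQ(w_k),\qquad\text{where }U=2\gamma^2\sum\mathbb EQ(u_k).$$

Since $\gamma^2\le(2m\alpha\beta)^2\le4m\alpha\beta\eta$, (5) gives $U\le4\beta\eta M\alpha V$. As $T\beta\le5\tau^2$, (6) then gives $TU\le\frac58\alpha V$.

If $\gamma\ge\alpha$, convexity of $Q$ in (4) yields $Q(w_{k+1})\le(1-\beta)Q(w_k)+\frac{\gamma^2}\beta Q(u_k)$. Summing from $w_1=0$ shows that $2\beta^2\sum\mathbb EQ(w_k)\le U$. So $\Gamma\le2U$, which proves (12).

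If $\gamma<\alpha$, square the recursion for $w$ and sum:

$$\beta(2-\beta)\sum\mathbb E\|w_k\|^2\le2(1-\beta)\frac{\alpha-\gamma}mP+\frac{(\alpha-\gamma)^2}mV\le(2-\beta)\frac\alpha m(R+\alpha V).$$

By (5) and the definition of $R$, it follows that $\Gamma\le U+\lambda(\delta+4\tau\Gamma)+\beta\lambda\alpha V$. By (6), we have $4\tau\lambda\le\frac1{50}$ and $T\beta\lambda\le\frac1{50}+\frac1{32}\le\frac1{16}$. Hence $\frac{49}{50}T\Gamma\le T\lambda\delta+\frac{11}{16}\alpha V$, which again proves (12).

*Step 5: Conclusion.* Substitute (12) and then (7) into (11). The term $N$ cancels, leaving

$$\sum\mathbb EF(x_k)\le(\Lambda+1/\beta+2T\lambda+hK)\,\delta.$$

Put $\varepsilon=\tau\lambda\le h/100$. Since $\lambda\Lambda=L/\mu\ge1$, we have $1/\beta\le\theta+\varepsilon\Lambda$ and $\tau^2\lambda\le\varepsilon^2\Lambda$. Therefore

$$\Lambda+1/\beta+2T\lambda\le\Lambda+(1+8\varepsilon)(\theta+\varepsilon\Lambda)+2\varepsilon^2\Lambda\le(1+h)(\theta+\Lambda).$$

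By Jensen's inequality,

$$\mathbb EF(\tilde x_s)\le\Big((1+h)\frac{\theta+\Lambda}K+h\Big)\delta\le\rho\,\delta.\qquad\square$$

The theorem also gives the complexity bound behind the square-root speedup in Corollary 4.4 of [Meng *et al.*, 2016], with no restriction on $m$.

**Corollary 4.2** *Let Assumptions 1–4 hold with $\tau\Delta\le1/16$. Take $\beta$ as above and*

$$\eta=\frac1{2L_{max}\tau},\qquad\alpha=\min\Big\{\frac1{6A},\frac1{\sqrt{L_{max}\mu\tau}}\Big\},\qquad K=\Big\lceil\frac{18m}{\mu\alpha}\Big\rceil.$$

*Then $\rho\le3/4$. If also $b\ge\frac{cn}{n-1+c}$, where $c=24L_{res}/\sqrt{L_{max}\mu\tau}$, then reducing the expected error by a factor $\epsilon$ takes*

$$O\Big(\big(nm+bm\sqrt{\tau L_{max}/\mu}\,\big)\log\tfrac1\epsilon\Big)$$

*evaluations of block partial gradients.*

*Proof:* Here $h\le1/3$, $\theta\le2\Lambda$ and $K\ge18\Lambda$, so $\rho\le\frac32(\frac16+\frac13)=\frac34$. The condition on $b$ says that $q\le1/c$, that is, $6A\le\sqrt{L_{max}\mu\tau}$. Then $K=\lceil18m\sqrt{\tau L_{max}/\mu}\,\rceil$, and a stage costs $O(nm+bK)$. □

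**Remarks:** (1) The original proof ends by invoking a condition that is absent from its theorem:

$$D\ge H:=2\tau\Big(\frac{L_{max}\eta}2+\sqrt\Delta+\frac1{2\tau}+\frac{m\sqrt\Delta}\eta\Big).$$

Together with the printed hypotheses, this implies $\tau\Delta\le1/16$. For $\tau=1$ there is nothing to check. In general, $L_{max}\ge\mu>\sqrt\Delta$ gives $H\ge1+t+t^2$ with $t=2\tau\sqrt\Delta$. So $H\le2$ forces $\tau^2\Delta\le1/8$, which suffices for $\tau\ge2$.

In fact, Step 1 shows that $\mu\le\Delta L_{max}$. The hypothesis $\sqrt\Delta<\mu$ then forces $H>5$, so the original conditions cannot all hold under Assumption 3.

(2) The conditions $\sqrt\Delta<1/4$ and $\tau<1/(4\Delta^{1/8})$ of the original speedup corollary also imply $\tau\Delta\le1/16$.

(3) To satisfy Assumption 3, an $L_2$ regularizer must be distributed over the supports $J_i$, as in [Leblond *et al.*, 2018].

## 5 Counterexamples

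One family of quadratics shows that all three changes are needed. Let $\rho_{pr}$ denote the printed contraction factor, which is $\rho$ with $\theta/K$ replaced by $\theta/(L_{max}K)$. Take

$$d=n\ge17,\qquad f_i(x)=\tfrac\ell2\,(x^{(i)})^2,\qquad b=1,\qquad\alpha=\frac1{40\ell},\qquad K=400mn,$$

where $x^{(i)}$ is the $i$-th coordinate and $\ell\ge n$. Start from $\tilde x_0=(1,\dots,1)$.

Then $L_{max}=L_{res}=\ell$, $\mu=\ell/n\ge1$, $\Delta=1/n$, $h\le1/5$ and $\Lambda=K/10$. The printed assumptions on the problem hold, including $\sqrt\Delta<\min\{\mu,1/4\}$. Moreover,

$$\rho\le\frac38+\frac{5\theta}{4K},\qquad\rho_{pr}\le\frac38+\frac{5\theta}{4\ell K}.$$

The delays below are deterministic, and hence independent.

**A bound on $\tau\Delta$ is needed.** Let $m=1$, $\tau=K$, $\tau_k=k-1$ and $\eta=1/(2\ell\tau)$. Then $\theta=K/20$, so $\rho_{pr}\le\rho<1/2$.

Every worker reads $\tilde x$, so $u_k=\mu\tilde x$ and $z_{k-1}=(1-(k-1)\mu\alpha)\tilde x$. Since $0\le\alpha-\gamma\le(1-\beta)\alpha$, (4) gives $w_k=-c_k\tilde x$ with $0\le c_k\le\theta\mu\alpha$. The average of the points $x_k=z_{k-1}-w_k$ is thus $r\tilde x$, where

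$$r\le1-\mu\alpha\Big(\frac{K-1}2-\frac K{20}\Big)\le1-0.4\,\mu\alpha K=-3.$$

Hence $F(\tilde x_s)\ge9^sF(\tilde x_0)$, and the algorithm diverges. Here $\tau\Delta=400$ for every $n$. So the constant $1/16$ cannot be raised to $400$, even for arbitrarily sparse data.

**The printed factor is too small.** Let $m=\tau=1$ and $\tau_k=0$, and fix $n$. The law of the iterates depends on $\eta$ and $\ell$ only through $\eta\ell$. As $\eta\ell\to0$, both $\beta$ and $\gamma\ell$ tend to zero. By (4), each of the finitely many possible trajectories $x_1,\dots,x_K$ then tends to the constant $\tilde x_0$.

Fix $\eta\ell\le1/2$ so small that $\mathbb EF(\tilde x_1)>\frac12F(\tilde x_0)$. This fixes $\theta=1/(40\eta\ell)$. For large $\ell$ we have $\rho_{pr}<1/2$, so the printed bound fails although $\tau\Delta<1/16$.

**The pseudocode variant does not attain the rate.** Let $m=n=\ell=1000$, $\tau=1$, $\tau_k=0$ and $\eta=\alpha^2$. Then $\theta=K/10$, $\rho\le1/2$, $\gamma\le\beta\le10/K$ and $\alpha K/m=10$.

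If $y_k$ copies $y_{k-1}$ outside the sampled block, only the sampled coordinate of $x$, $y$ and $z$ moves. The means $X_k,Z_k$ of any fixed coordinate of $x_k,z_k$ satisfy $X_1=Z_0=1$ and

$$X_{k+1}=X_k+\frac{\beta(Z_{k-1}-X_k)-\gamma X_k}m,\qquad Z_k=Z_{k-1}-\frac{\alpha X_k}m.$$

Suppose that $X_1,\dots,X_k\in[0,1]$ with $k\le K$. Then $Z_{k-1}\in[-9,1]$, and so $X_k-11\beta/m\le X_{k+1}\le1$. By induction, $X_k\ge1-110/m=0.89$ throughout the stage. Jensen's inequality gives $\mathbb EF(\tilde x_1)\ge0.79\,F(\tilde x_0)>\rho F(\tilde x_0)$.

## 6 Conclusions

Once its statement is corrected, the convergence theorem for AASGD has a short elementary proof. Sparsity makes the curvature of $F$ small relative to the variance constant $A$, and the step sizes that control the variance then also control delays of order $1/\Delta$. That order cannot be improved for the stated range of step sizes. Like the original analysis, ours assumes consistent reads and samples that are independent of their delays. We have not addressed the case where either assumption fails.

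## References

[Agarwal and Duchi, 2012] A. Agarwal and J. C. Duchi. Distributed delayed stochastic optimization. In *CDC*, 2012. Full version: arXiv:1104.5525.

[Allen-Zhu and Orecchia, 2017] Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. In *ITCS*, 2017.

[Fang *et al.*, 2018] C. Fang, Y. Huang, and Z. Lin. Accelerating asynchronous algorithms for convex optimization by momentum compensation. arXiv:1802.09747, 2018.

[Feyzmahdavian and Johansson, 2021] H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

[Gower *et al.*, 2017] R. M. Gower, N. Le Roux, and F. Bach. Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. arXiv:1710.07462, 2017.

[Gürbüzbalaban *et al.*, 2026] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

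[Hannah *et al.*, 2018] R. Hannah, F. Feng, and W. Yin. A2BCD: An asynchronous accelerated block coordinate descent algorithm with optimal complexity. arXiv:1803.05578, 2018.

[Johnson and Zhang, 2013] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

[Leblond *et al.*, 2018] R. Leblond, F. Pedregosa, and S. Lacoste-Julien. Improved asynchronous parallel optimization analysis for stochastic incremental methods. arXiv:1801.03749, 2018.

[Lee *et al.*, 2015] J. Lee, T. Ma, and Q. Lin. Distributed stochastic variance reduced gradient methods. arXiv:1507.07595, 2015.

[Meng *et al.*, 2016] Q. Meng, W. Chen, J. Yu, T. Wang, Z.-M. Ma, and T.-Y. Liu. Asynchronous accelerated stochastic gradient descent. In *IJCAI*, 2016.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

[Nesterov, 2012] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

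[Nitanda, 2014] A. Nitanda. Stochastic proximal gradient descent with acceleration techniques. In *NIPS*, 2014.

[Recht *et al.*, 2011] B. Recht, C. Ré, S. Wright, and F. Niu. Hogwild: A lock-free approach to parallelizing stochastic gradient descent. In *NIPS*, 2011.

[Reddi *et al.*, 2015] S. J. Reddi, A. Hefny, S. Sra, B. Póczos, and A. J. Smola. On variance reduction in stochastic gradient descent and its asynchronous variants. In *NIPS*, 2015.

[Stich *et al.*, 2021] S. U. Stich, A. Mohtashami, and M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. In *AISTATS*, 2021. arXiv:2103.02351.

[Zhou *et al.*, 2021] K. Zhou, A. M.-C. So, and J. Cheng. Accelerating perturbed stochastic iterates in asynchronous lock-free optimization. arXiv:2109.15292, 2021.
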